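# Minimax rates for quadratic functionals on symmetric convex models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of an arbitrary bounded quadratic functional from a random sample. The densities, taken relative to a fixed law, lie between 1/2 and 3/2 and form a convex set that is symmetric about 1. We show that the minimax rate equals a modulus of continuity defined on pairs of mixtures, and is attained by a second order U-statistic, up to a universal multiple of the squared type 2 constant of the model. The functional need not be positive, and no basis need be adapted to both functional and model. We apply this to a mean response under missingness at random and to an expected conditional covariance, with known covariate law (in the first problem, among respondents). The two nuisance functions may be smooth in unrelated coordinates, which leads to new exponents. Examples show that type 2 cannot be weakened to any type $p<2$, and that the analogue for cubic functionals fails even on ellipsoids.

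**AMS subject classifications:** Primary 62G05, 62C20; secondary 46B07.

**Keywords and phrases:** Quadratic functional, modulus of continuity, mixtures, U-statistic, type 2, missing data.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent with density $1+u$ relative to a known probability measure $P_0$, where $u$ ranges over a set $\mathcal U$. The difficulty of estimating a real parameter $\chi(u)$ is measured by

$$R_n=\inf_{T_n}\sup_{u\in\mathcal U}\big(\mathrm E_u|T_n-\chi(u)|^2\big)^{1/2}.$$

For linear $\chi$ and convex $\mathcal U$ there is a general theory: $R_n$ is of the order of a modulus of continuity, two points give the lower bound, and an average attains it [4, 14].

Quadratic functionals have been treated class by class. The papers [1, 2, 5, 6, 17] concern smoothness classes, or situations in which one basis diagonalizes the functional and describes the model. In [3] quadratic estimators are shown to be suboptimal on certain $\ell_p$-bodies with $p<2$. For general quadratic forms, estimators and upper risk bounds are computed by convex programming in [10].

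Robins, Tchetgen Tchetgen, Li and van der Vaart [16] considered two semiparametric problems in which the functional is essentially the indefinite form $\int ab\,d\nu$. For $a$ and $b$ in Hölder balls of orders $\alpha$ and $\beta$ on $[0,1]^d$, with $\alpha+\beta<d/2$, they obtained the lower bound

$$n^{-(2\alpha+2\beta)/(2\alpha+2\beta+d)},\tag{1.1}$$

which is attained in [15]. They compare two mixtures, both built from independent perturbations on the cells of one partition. The recent papers [7, 8] allow general nuisance classes, but their lower bounds concern the worst classes of a given complexity, not a given pair of classes.

We show that the comparison of two mixtures extends to every bounded quadratic functional on every symmetric convex model of type 2 with $|u|\le 1/2$, and that it is then always matched by a second order U-statistic. The two mixtures are read off from the optimality conditions for the kernel of this statistic, and are next made Gaussian. We know of no earlier theorem of this scope for quadratic functionals. Combining duality with Gaussian priors is an idea used in [9] for linear estimation of a whole vector.

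Section 2 states the result. Sections 3 and 4 apply it to the two problems of [16], with the covariate law known, as it is in the lower bounds of that paper. Section 5 shows the limits of the result, and Section 6 contains its proof.

### 1.1. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the relevant $L_2$-space, $\|K\|_{HS}$ for the Hilbert–Schmidt norm, and $u\otimes v$ for the operator $h\mapsto\langle v,h\rangle u$. Hilbert–Schmidt operators are identified with their kernels. The relations $\lesssim$ and $\sim$ are inequality and equality up to constants, which are universal unless stated otherwise.

The gauge of a bounded symmetric convex set $\mathcal U$ is $\|u\|_{\mathcal U}=\inf\{t>0:u\in t\,\mathcal U\}$. The *type 2 constant* $\tau(\mathcal U)$ is the least $\tau\in[1,\infty]$ such that

$$\mathrm E\Big\|\sum_i g_iu_i\Big\|_{\mathcal U}^2\le\tau^2\sum_i\|u_i\|_{\mathcal U}^2$$

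for all finite sequences $(u_i)$ in the span of $\mathcal U$, where the $g_i$ are independent standard normal variables. It equals 1 for an ellipsoid, and is $\lesssim\sqrt p$ for the ball of a subspace of $L_p$ with $2\le p<\infty$. See also the appendix.

## 2. Main result

Let $\mathcal U=-\mathcal U$ be a convex set of functions with $\int u\,dP_0=0$ and $|u|\le1/2$. Let

$$\chi(u)=\chi(0)+L(u)+Q(u),$$

where $L$ is a linear form and $Q$ a quadratic form on the span of $\mathcal U$, both bounded on $\mathcal U$. Neither need be continuous in $L_2(P_0)$. For a finitely supported probability measure $\pi$ on $\mathcal U$ put $\Gamma_\pi=\int u\otimes u\,d\pi(u)$, and define

$$\begin{aligned}
\omega_{n,1}&=\sup\big\{|L(u)|:u\in\mathcal U,\ \|u\|\le n^{-1/2}\big\},\\
\omega_{n,2}&=\sup\Big\{\Big|\int Q\,d\pi_1-\int Q\,d\pi_0\Big|:\ \big\|(I+n\Gamma_{\pi_1})^{1/2}-(I+n\Gamma_{\pi_0})^{1/2}\big\|_{HS}\le1\Big\}.
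\end{aligned}$$

**Theorem 2.1.** *There is a universal constant $c>0$ such that, for every $n\ge2$,*

$$c\Big(\omega_{n,1}+\frac{\omega_{n,2}}{\tau(\mathcal U)^2}\Big)\le R_n\le 9(\omega_{n,1}+\omega_{n,2}).$$

*The upper bound is attained by a U-statistic of order two.*

The first modulus is the familiar one for linear functionals. The second compares two mixing distributions through their second moments only. It has a dual form, which identifies the estimator. For self-adjoint Hilbert–Schmidt operators $K$ on $L_2(P_0)$ set

$$F(K,u)=\big(Q(u)-\langle u,Ku\rangle\big)^2+\frac{\|Ku\|^2}n+\frac{\|K\|_{HS}^2}{n^2},\qquad r_n^2=\inf_K\sup_{u\in\mathcal U}F(K,u).$$

We shall prove that

$$r_n/3\le\omega_{n,2}\le4r_n.\tag{2.1}$$

To see the link with [16], take perturbations of two parameters, of sizes $s$ and $t$, each spread evenly over $k$ orthonormal directions. Let them be uncorrelated under $\pi_0$ and perfectly correlated under $\pi_1$. Then $\|\Gamma_{\pi_1}-\Gamma_{\pi_0}\|_{HS}\sim st/\sqrt k$, and the constraint in $\omega_{n,2}$ holds once $n^2s^2t^2/k$ is small. This is the mixed term in Theorem 2.1 of [16].

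The lower bound rests on the following result, which needs no condition on the type. For a covariance operator $\Gamma$ define a norm by

$$N_\Gamma(K)^2=\frac{\operatorname{tr}(K\Gamma K)}n+\frac{\|K\|_{HS}^2}{n^2},$$

and fix $\varepsilon_0=1/500$.

**Theorem 2.2.** *Let $G_0,G_1$ be centered Gaussian vectors in a finite-dimensional subspace $E$ of the span of $\mathcal U$, with covariances satisfying $\Gamma_1\preceq2\Gamma_0$. Suppose that $\mathrm P(\|G_j\|_{\mathcal U}\ge1)\le\varepsilon_0$ for $j=0,1$, and that*

$$|\operatorname{tr}K(\Gamma_1-\Gamma_0)|\le\varepsilon_0N_{\Gamma_0}(K)\tag{2.2}$$

*for every self-adjoint $K$ on $E$. Then $R_n\ge2\cdot10^{-4}\,|\mathrm EQ(G_1)-\mathrm EQ(G_0)|$.*

Both theorems are proved in Section 6.

## 3. Estimating a mean response with missing data

We observe $X=(YA,A,Z)$, where $Y$ and $A$ are binary and conditionally independent given $Z$, and wish to estimate $\mathrm EY$. The covariate takes values in an arbitrary measurable space. As in the model $\mathcal P_1$ of [16, Section 3], we take $\mathrm P(A=1)=1/2$ and suppose that the law $\nu$ of $Z$ given $A=1$ is known. Write

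$$1/\mathrm P(A=1|Z)=2+\bar a(Z),\qquad \mathrm P(Y=1|Z)=\tfrac12+\bar b(Z).$$

The functions $\bar a$ and $\bar b$ range over symmetric convex classes $\mathcal A$ and $\mathcal B$, uniformly bounded by $1/16$. Normalization requires that $\int\bar a\,d\nu=0$ on $\mathcal A$. If $P_0$ corresponds to $\bar a=\bar b=0$, then

$$u=\iota_1\bar a+\iota_2\bar b,\qquad \iota_1\bar a=(1-A)\bar a(Z),\qquad\iota_2\bar b=2A(2Y-1)\bar b(Z),$$

$$\mathrm EY=\tfrac12+\int\bar b\,d\nu+\tfrac12\langle\bar a,\bar b\rangle.$$

The maps $\iota_1,\iota_2:L_2(\nu)\to L_2(P_0)$ are constant multiples of isometries, with orthogonal ranges. Thus the model has the form of Section 2. With $K$ ranging over the Hilbert–Schmidt operators on $L_2(\nu)$, set

$$\rho_n=\inf_K\sup_{\bar a\in\mathcal A,\bar b\in\mathcal B}\Big[|\langle\bar a,(I-K)\bar b\rangle|+\frac{\|K^*\bar a\|+\|K\bar b\|}{\sqrt n}+\frac{\|K\|_{HS}}n\Big].$$

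Hölder balls have infinite type 2 constant, but only a finite resolution matters. Let $\tau_n(\mathcal A)$ be the infimum of $\tau(\mathcal A')$ over the symmetric convex classes $\mathcal A'$ at Hausdorff distance less than $1/n$ from $\mathcal A$ in the uniform norm.

**Theorem 3.1.** *For $n\ge32$ the minimax rate for $\mathrm EY$ satisfies*

$$R_n\lesssim n^{-1/2}+\rho_n,\qquad \rho_n\lesssim\big(\tau_n(\mathcal A)^2+\tau_n(\mathcal B)^2\big)(R_n+1/n).$$

By Proposition 7.1, $\tau_n^2=O(\log n)$ for Hölder balls composed with arbitrary known maps, and for Lipschitz balls in any metric with polynomial covering numbers. For any two such classes and any $\nu$, the theorem gives $R_n\vee n^{-1/2}$ up to a factor $\log n$.

*Proof.* Consider the estimator

$$\frac12+\frac1n\sum_iA_i(2Y_i-1)+\frac1{n(n-1)}\sum_{i\ne j}(1-2A_i)K(Z_i,Z_j)A_j(2Y_j-1).$$

Its mean is $\frac12+\int\bar b\,d\nu+\frac12\langle\bar a,K\bar b\rangle$. By the Hoeffding decomposition its variance is bounded by a multiple of $(1+\|K^*\bar a\|^2+\|K\bar b\|^2)/n+\|K\|_{HS}^2/n^2$. This proves the first inequality.

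For the second take approximating classes $\mathcal A',\mathcal B'$, and mark the corresponding quantities by primes. Centering the functions in $\mathcal A'$ at most doubles the distance and does not increase the type constant. Every density in the primed model is at most $1+O(1/n)$ times a density in the original model, and the functionals at these densities differ by $O(1/n)$. Hence $R_n'\lesssim R_n+1/n$. The expression in square brackets changes by $O((1+\|K\|_{HS})/n)$, so that $\rho_n\lesssim\rho_n'+1/n$.

The gauge of $\mathcal U'=\iota_1\mathcal A'+\iota_2\mathcal B'$ is the maximum of the two gauges, whence $\tau(\mathcal U')^2\le\tau(\mathcal A')^2+\tau(\mathcal B')^2$. Given a self-adjoint $K$ on $L_2(P_0)$, put $\tilde K=4\iota_1^*K\iota_2$. The values of $Q(u)-\langle u,Ku\rangle$ at $u=\iota_1\bar a\pm\iota_2\bar b$ differ by $\langle\bar a,(I-\tilde K)\bar b\rangle$. Also $\|\tilde K\bar b\|\lesssim\|K\iota_2\bar b\|$, $\|\tilde K^*\bar a\|\lesssim\|K\iota_1\bar a\|$ and $\|\tilde K\|_{HS}\lesssim\|K\|_{HS}$. Therefore $\rho_n'\lesssim r_n'$, and we finish by (2.1) and Theorem 2.1. □

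The rate depends on the relative position of $\mathcal A$ and $\mathcal B$ as well as on their sizes. We make this explicit in a translation invariant setting, where the logarithmic loss can be avoided.

Let $Z=(Z',Z'')$, where under $\nu$ the variable $Z'$ is uniform on the torus $\mathbb R^d/\mathbb Z^d$ and $Z''=Z'+\eta$, with $\eta$ independent of $Z'$. Put $m_\xi=|\mathrm Ee^{2\pi i\xi\cdot\eta}|$. Let $w_1,w_2$ be even weights on $\mathbb Z^d$ with $w_j(0)=1$ and $w_j(\xi)\ge c_0|\xi|^{\gamma}$, for some $c_0,\gamma>0$. Let $\mathcal H_j$ be the set of functions with

$$\sum_\xi w_j(\xi)^2|\hat h(\xi)|^2\le1,\qquad |h|\le1/16.$$

Take for $\mathcal A$ the mean zero functions $h(Z')$ with $h\in\mathcal H_1$, and for $\mathcal B$ the functions $h(Z'')$ with $h\in\mathcal H_2$. Thus missingness and response may be driven by different, dependent covariates.

**Theorem 3.2.** *In this model $R_n\sim n^{-1/2}+\varepsilon_n$, with constants depending on $d,c_0,\gamma$ only, where*

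$$\varepsilon_n=\inf\Big\{\varepsilon>0:\sum_{\xi\ne0}\big(m_\xi-\varepsilon w_1(\xi)w_2(\xi)\big)_+^2\le n^2\varepsilon^2\Big\}.$$

*Proof.* Let $\phi_\xi$, $\xi\neq 0$, be the real trigonometric basis in $Z'$, with cosine and sine indexed by $\pm\xi$. Let $\psi_\xi$ be the same basis in $Z''$, with phases shifted so that $\langle\phi_\xi,\psi_{\xi'}\rangle=m_\xi1_{\xi=\xi'}$. Put $k_\xi=(m_\xi-\varepsilon_nw_1w_2(\xi))_+$. Finitely many $k_\xi$ are nonzero, and $\sum k_\xi^2=n^2\varepsilon_n^2$.

The operator $K=\sum k_\xi\,\phi_\xi\otimes\psi_\xi$ has the form used in [5]. Its operator norm is at most 1, its Hilbert–Schmidt norm is $n\varepsilon_n$, and $|\langle\bar a,(I-K)\bar b\rangle|\le\varepsilon_n$ by the Cauchy–Schwarz inequality. This gives the upper bound.

As $\mathcal B$ contains the small constants, $R_n\gtrsim\omega_{n,1}\gtrsim n^{-1/2}$. If $\varepsilon_n>0$, set

$$c_\xi=\frac{\delta k_\xi}{n^2\varepsilon_n+\sum_{\xi'} k_{\xi'}w_1w_2(\xi')},$$

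for a small $\delta>0$. Then

$$\sum c_\xi w_1w_2(\xi)\le\delta,\qquad\sum c_\xi^2\le\delta^2/n^2,\qquad\sum c_\xi m_\xi=\delta\varepsilon_n.\tag{3.1}$$

Let $\bar a=\sum x_\xi\phi_\xi$ and $\bar b=\sum y_\xi\psi_\xi$, for independent centered normal pairs $(x_\xi,y_\xi)$ with variances $c_\xi w_2/w_1$ and $c_\xi w_1/w_2$. Let the covariance be $0$ in the first mixture and $c_\xi$ in the second. Then $\Gamma_1\preceq2\Gamma_0$.

By (3.1) the weighted sums of squares defining $\mathcal H_j$ have mean at most $\delta$. The part of $\bar a$ or $\bar b$ with frequencies $2^l\le|\xi|<2^{l+1}$ has pointwise variance $\lesssim\delta2^{-2l\gamma}$. By Bernstein's inequality its supremum is at most twice its maximum over $O(2^{ld})$ points, and so has mean $\lesssim\sqrt{\delta(l+1)}\,2^{-l\gamma}$. Summing over $l$ gives $\mathrm E\|G_j\|_{\mathcal U}\lesssim\sqrt\delta$.

Finally $\|\Gamma_1-\Gamma_0\|_{HS}\lesssim\delta/n$. Theorem 2.2 thus applies for small $\delta$, with $\mathrm EQ(G_1)-\mathrm EQ(G_0)=\delta\varepsilon_n/2$. □

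In the next two examples the constants depend on the parameters of the example.

**Example 3.1 (Dependent covariates).** Let $w_1=(1+|\xi|)^\alpha$, $w_2=(1+|\xi|)^\beta$ and $m_\xi\sim(1+|\xi|)^{-\kappa}$, with $\alpha,\beta>0$ and $\kappa\ge0$. The sum in Theorem 3.2 is of the order $\varepsilon^{-(d-2\kappa)/(\alpha+\beta+\kappa)}$ if $2\kappa<d$, and is $O(\log(1/\varepsilon))$ otherwise. Hence

$$R_n\sim n^{-1/2}+n^{-(2\alpha+2\beta+2\kappa)/(2\alpha+2\beta+d)}.$$

For $\kappa=0$ we recover the exponent in (1.1). The rate is $n^{-1/2}$ if and only if $\alpha+\beta+2\kappa\ge d/2$.

**Example 3.2 (Different axes).** Let $\eta=0$. For bases $(e_j)$ and $(f_j)$ of $\mathbb R^d$ take

$$w_1=1\vee\max_j|e_j\cdot\xi|^{\alpha_j},\qquad w_2=1\vee\max_j|f_j\cdot\xi|^{\beta_j},$$

where $\alpha_1\ge\cdots\ge\alpha_d>0$ and $\beta_1\ge\cdots\ge\beta_d>0$. Up to constants the weights depend on the bases only through the spans of their initial segments. By the Bruhat decomposition there are a basis $(e_j')$ and a permutation $\sigma$ such that $(e_j')$ has the same initial spans as $(e_j)$, and $(e'_{\sigma(j)})$ the same as $(f_j)$. Define $s$ by

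$$\frac1s=\max_{0\le t\le1}\sum_{j=1}^d\Big(\frac t{\alpha_{\sigma(j)}}\wedge\frac{1-t}{\beta_j}\Big).$$

The set $\{w_1\le\lambda^t,w_2\le\lambda^{1-t}\}$ is comparable to a box whose sides are $\lambda$ raised to the terms of this sum. Its number of lattice points is of the order of its volume. The set $\{w_1w_2\le\lambda\}$ contains each such set, and is covered by $O(\log\lambda)$ of them with $2\lambda$ in place of $\lambda$. It therefore has between a multiple of $\lambda^{1/s}$ and a multiple of $\lambda^{1/s}\log\lambda$ lattice points. Consequently

$$n^{-1/2}+n^{-2s/(2s+1)}\lesssim R_n\lesssim n^{-1/2}+\big(\sqrt{\log n}/n\big)^{2s/(2s+1)}.$$

For instance, let $d=2$ and $\beta_j=\alpha_j$. If $e_1$ and $f_1$ are parallel, then $s=2\alpha_1\alpha_2/(\alpha_1+\alpha_2)$, and the exponent tends to zero with $\alpha_2$. For every other fixed angle $s=\alpha_1$, and the rate is $n^{-1/2}$ as soon as $\alpha_1>1/2$, however small $\alpha_2$ is.

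## 4. Estimating an expected conditional covariance

Now we observe $X=(Y,A,Z)$, with $Y$ and $A$ binary and $Z$ of known law $\nu$. Suppose that

$$\mathrm P(A=1|Z)=\tfrac12+\bar a(Z),\qquad\mathrm P(Y=1|Z)=\tfrac12+\bar b(Z),$$

for $\bar a$ and $\bar b$ in symmetric convex classes $\mathcal A,\mathcal B$ bounded by $1/16$. The dependence between $Y$ and $A$ given $Z$ is unrestricted. The parameter is

$$\mathrm E\operatorname{cov}(Y,A|Z)=\mathrm E(A-\tfrac12)(Y-\tfrac12)-\langle\bar a,\bar b\rangle.$$

**Theorem 4.1.** *The assertions of Theorem 3.1 hold for this parameter. For the classes of Theorem 3.2, so does the assertion of that theorem.*

*Proof.* Estimate the first term by an average, and the second by the U-statistic with kernel $(A_i-\frac12)K(Z_i,Z_j)(Y_j-\frac12)$. Bias and variance are bounded as before.

For the lower bounds let $Y$ and $A$ be fair coins under $P_0$, independent of each other and of $Z$. Restrict to the submodel

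$$u=2(2A-1)\bar a(Z)+2(2Y-1)\bar b(Z)=:\iota_1\bar a+\iota_2\bar b.$$

On this submodel the parameter equals $-\langle\bar a,\bar b\rangle$. The maps $\iota_j$ are again multiples of isometries with orthogonal ranges, so the earlier arguments apply, now with $\tilde K=-2\iota_1^*K\iota_2$. The bound $R_n\gtrsim n^{-1/2}$ comes from the submodel $u=t(2A-1)(2Y-1)$, $|t|\le1/2$. □

## 5. Limits of the main result

The following construction shows that the type condition is nearly necessary, and that no condition on the underlying normed space extends the theorem to degree three. Part (i) is in the spirit of the $\ell_p$-examples of [3]. Kernels of U-statistics may depend on $n$, but not on the data.

**Theorem 5.1.** *Let $\mathbb B$ be an infinite-dimensional Banach space and $J\in\mathbb N$. Suppose that either*

*(i) $r=2$ and $\mathbb B$ fails to have type $p$ for some $p<2$, or*

*(ii) $r=3$.*

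*Then there is $c>0$ such that for infinitely many $n$ there exist a model $\mathcal U$ as in Section 2, which is a one-to-one linear image of a finite-dimensional section of the unit ball of $\mathbb B$, and a polynomial $\chi$ of degree $r$, with the following properties: $R_n\le n^{-c}$, while every U-statistic of order $J$ has maximal root mean square error at least $1/24$.*

*Proof.* By the Maurey–Pisier theorem, $\mathbb B$ contains 2-isomorphic copies of $\ell_q^m$ for all $m$, where $q$ is the supremum of its types. By Dvoretzky's theorem the same is true with $q=2$. (See [13] for both.) Use the first value of $q$ in case (i) and the second in case (ii), so that $0<r-q\le1$. We obtain a subspace $\mathbb R^m$ with $\|\theta\|_q\le\|\theta\|_{\mathbb B}\le2\|\theta\|_q$.

Let $P_0$ be uniform on $\{-1,1\}^m$, let $n=\lfloor m^{2+1/(2J)}\rfloor$, and for $\|\theta\|_{\mathbb B}\le1$ put

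$$u_\theta(x)=\frac1{2m}\sum_j\theta_jx_j,\qquad\chi(u_\theta)=\sum_j\theta_j^r.$$

Let $\hat\theta$ be $2m$ times the sample mean, and $\tilde\theta$ a point of the ball nearest to $\hat\theta$ in the maximum norm. For $\lambda=m^{-1/(8J)}$, Hoeffding's inequality gives $\|\tilde\theta-\theta\|_\infty\le2\lambda$ outside an event of probability smaller than any power of $1/m$. Off this event

$$\Big|\sum_j(\tilde\theta_j^r-\theta_j^r)\Big|\lesssim\lambda^{r-q}\sum_j(|\tilde\theta_j|\vee|\theta_j|)^q\le2\lambda^{r-q}.$$

Since $|\chi|\le1$, the first property follows.

Let $T$ be a U-statistic of order $J$ with maximal error $R$. Let $\theta$ be half of a uniformly chosen coordinate vector, so that $\chi=2^{-r}$. The likelihood ratio of this mixture is $m^{-1}\sum_j\prod_i(1+X_{ij}/(4m))$. The terms of its expansion are orthogonal under $P_0^n$, and those involving more than $J$ observations are orthogonal to $T$. Hence the means of $T$ under the mixture and under $P_0^n$ differ by at most

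$$R\Big(\frac1m\sum_{l=1}^J\binom nl(4m)^{-2l}\Big)^{1/2}\le R\,(Jm^{-1/2})^{1/2}\le R$$

for large $m$. Adding the two biases gives $2^{-r}\le3R$. □

## 6. Proof of main result

We use three lemmas. The first replaces the sample by a Gaussian observation. The second bounds the risk in the Gaussian experiment from below. The third extracts two mixtures from the best kernel.

Let $E$ be a finite-dimensional subspace of the span of $\mathcal U$, let $W$ be standard normal in $E$, and put

$$V=u+\sigma W,\qquad\sigma^2=1/(4n).$$

The first lemma is an instance of the "less noisy" order of channels [11], in its chi-square form [12].

**Lemma 6.1.** *For every prior on $\mathcal U\cap E$ and every bounded measurable $f$,*

$$\mathrm E\operatorname{var}\big(f(u)\,|\,X_1,\ldots,X_n\big)\ge\mathrm E\operatorname{var}\big(f(u)\,|\,V\big).$$

*Proof.* First let $n=1$. Center $f$ and put $h=\mathrm Ef(u)u\in E$. Then $\mathrm E(f|X_1=x)=h(x)/(1+\mathrm Eu(x))$, so that

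$$\operatorname{var}\mathrm E(f|X_1)=\int\frac{h^2}{1+\mathrm Eu}\,dP_0\le2\|h\|^2.$$

The variable $\langle V,h\rangle$ has covariance $\|h\|^2$ with $f$. Its variance is at most $\|h\|^2/2$, because $\|u\|\le1/2$ and $\sigma^2=1/4$. By the Cauchy–Schwarz inequality $\operatorname{var}\mathrm E(f|V)\ge2\|h\|^2$, which proves the case $n=1$.

For general $n$ replace the $X_i$ one at a time by $V_i=u+W_i/2$, with independent copies $W_i$ of $W$. At each step apply the case $n=1$ to the posterior given the other $n-1$ observations. The average of the $V_i$ is sufficient and is distributed as $V$. □

In the next lemma the spread of $Q$ under either prior may far exceed the difference of its means, so that the usual testing argument does not apply directly. We subtract the posterior mean first.

**Lemma 6.2.** *Under the conditions of Theorem 2.2 put $q=|\mathrm EQ(G_1)-\mathrm EQ(G_0)|$, and let $\mathrm P_j$ refer to $u$ distributed as $G_j$. For every estimator $T(V)$,*

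$$\sum_{j=0}^1\mathrm P_j\big(|T(V)-Q(u)|\ge q/200\big)\ge1/120.$$

*Proof.* Assume $q>0$ and put $\Delta=\Gamma_1-\Gamma_0$. The posterior mean $B(V)=\mathrm E_0(Q(u)|V)$ equals $\langle V,HV\rangle$ plus a constant, for a self-adjoint $H$. Let $\zeta=Q(u)-B(V)$ and $s^2=\mathrm E_0\zeta^2$.

Assume first that $s\ge q/100$. Under $\mathrm P_0$ let $u'$ be a conditionally independent copy of $u$ given $V$. Then $Q(u)-Q(u')$ is a centered Gaussian quadratic form with variance $2s^2$, and such a form has kurtosis at most 15. The Paley–Zygmund inequality gives $\mathrm P_0(|Q(u)-Q(u')|\ge s)\ge1/60$. As $(u,V)$ and $(u',V)$ have the same law, $\mathrm P_0(|T-Q(u)|\ge s/2)\ge1/120$.

Assume next that $s<q/100$. We have

$$s^2\ge\mathrm E_0\operatorname{var}(B(V)|u)=4\sigma^2\operatorname{tr}(H\Gamma_0H)+2\sigma^4\|H\|_{HS}^2\ge N_{\Gamma_0}(H)^2/8.$$

Since $\mathrm E_0\zeta=0$, condition (2.2) yields

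$$|\mathrm E_1\zeta|\ge q-|\operatorname{tr}H\Delta|\ge q-\sqrt8\,\varepsilon_0s\ge0.99q.$$

The variance $2\operatorname{tr}(MCMC)$ of a quadratic form with matrix $M$ in a $N(0,C)$-vector is increasing in $C$. Applied to $(u,W)$, this and $\Gamma_1\preceq2\Gamma_0$ give $\operatorname{var}_1\zeta\le4s^2$. By Chebyshev's inequality,

$$\sum_j\mathrm P_j(|\zeta-\mathrm E_j\zeta|\ge q/5)\le1/80.\tag{6.1}$$

To compare the two laws of $V$, put $S=\Gamma_0+\sigma^2I$ and $\eta=\|S^{-1/2}\Delta S^{-1/2}\|_{HS}$. For $K=S^{-1}\Delta S^{-1}$,

$$\operatorname{tr}K\Delta=\eta^2=\operatorname{tr}(KSKS)\ge2\sigma^2\operatorname{tr}(K\Gamma_0K)+\sigma^4\|K\|_{HS}^2\ge N_{\Gamma_0}(K)^2/16.$$

Hence $\eta\le4\varepsilon_0$, by (2.2). The Kullback–Leibler divergence of $N(0,S+\Delta)$ from $N(0,S)$ is then at most $\eta^2/2$. By Pinsker's inequality their total variation distance is at most $2\varepsilon_0$.

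Consider the test that chooses $\mathrm P_1$ when $|T-B(V)|>q/2$. Under $\mathrm P_j$ it is correct if both $|T-Q(u)|$ and $|\zeta-\mathrm E_j\zeta|$ are less than $q/5$. Its error probabilities sum to at least $1-2\varepsilon_0$. In view of (6.1),

$$\sum_j\mathrm P_j(|T-Q(u)|\ge q/5)\ge1-2\varepsilon_0-1/80.\qquad\square$$

*Proof of Theorem 2.2.* Take as prior the equal mixture of the laws of $G_0$ and $G_1$, conditioned on $\|u\|_{\mathcal U}<1$. By Lemma 6.2 every $T(V)$ misses $Q(u)$ by at least $q/200$ with probability at least $1/240-\varepsilon_0\ge1/500$.

The prior is symmetric. Under $(u,V)\mapsto(-u,-V)$ the error $L-\mathrm E(L|V)$ is odd and the error $Q-\mathrm E(Q|V)$ is even, so the two are uncorrelated. It follows that

$$\mathrm E\operatorname{var}(\chi|V)\ge\mathrm E\operatorname{var}(Q|V)\ge(q/200)^2/500.$$

By Lemma 6.1 the left side is at most $R_n^2$. □

**Lemma 6.3.** *For every $0<t<r_n$ there exist $u_1,\ldots,u_m\in\mathcal U$, a probability vector $(p_i)$ and numbers $(d_i)$ with $\sum|d_i|\le1$, such that*

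$$\sum_id_iQ(u_i)\ge t,\qquad|\operatorname{tr}KD|\le N_\Sigma(K)$$

*for all self-adjoint $K$ on the span of the $u_i$. Here $\Sigma=\sum p_iu_i\otimes u_i$ and $D=\sum d_iu_i\otimes u_i$.*

*Proof.* The sets $\{K:F(K,u)\le t^2\}$, for $u\in\mathcal U$, are closed, bounded and convex in a Hilbert space, hence weakly compact. Their intersection is empty. So there are $u_1,\ldots,u_m$ with $\max_iF(K,u_i)>t^2$ for all $K$.

The convex set of all $y\in\mathbb R^m$ that dominate $(F(K,u_i))_i$ for some $K$ is therefore disjoint from $(-\infty,t^2)^m$. A separating hyperplane provides a probability vector with $\sum p_iF(K,u_i)\ge t^2$ for all $K$.

Let $K_*$ minimize this sum over the self-adjoint operators on the span of the $u_i$, and put $e_i=Q(u_i)-\langle u_i,K_*u_i\rangle$. The minimum is

$$v^2=\sum p_ie_i^2+N_\Sigma(K_*)^2\ge t^2.$$

With $[\cdot,\cdot]$ the inner product of the norm $N_\Sigma$, the normal equations read

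$$\sum p_ie_i\langle u_i,Ku_i\rangle=[K_*,K]\qquad\text{for all }K.$$

Take $d_i=p_ie_i/v$. The Cauchy–Schwarz inequality gives both $\sum|d_i|\le1$ and $|\operatorname{tr}KD|\le N_\Sigma(K)$. The equation for $K=K_*$ gives $\sum d_iQ(u_i)=v$. □

*Proof of (2.1).* Let $\pi_0,\pi_1$ be admissible in $\omega_{n,2}$, put $A_j=(I+n\Gamma_{\pi_j})^{1/2}$, and let $\sup_uF(K,u)\le r^2$. Then $\|KA_j\|_{HS}/n=N_{\Gamma_{\pi_j}}(K)\le r$. The identity

$$n(\Gamma_{\pi_1}-\Gamma_{\pi_0})=A_1(A_1-A_0)+(A_1-A_0)A_0$$

shows that $|\operatorname{tr}K(\Gamma_{\pi_1}-\Gamma_{\pi_0})|\le2r$. Replacing $\langle u,Ku\rangle$ by $Q(u)$ costs at most another $2r$. Thus $\omega_{n,2}\le4r_n$.

Conversely, take the objects of Lemma 6.3. For $x\in[0,1]$ let $\pi_x$ put mass $(p_i+|d_i|+xd_i)/3$ at $u_i$ and the remaining mass at $0$. Then

$$\Gamma_{\pi_x}\succeq\Sigma/3,\qquad\Gamma_{\pi_1}-\Gamma_{\pi_0}=D/3,\qquad\Gamma_{\pi_1}\preceq2\Gamma_{\pi_0},\qquad\int Q\,d(\pi_1-\pi_0)\ge t/3.\tag{6.2}$$

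The derivative in $x$ of $A=(I+n\Gamma_{\pi_x})^{1/2}$ solves $A\dot A+\dot AA=nD/3$. In an eigenbasis of $A$, with eigenvalues $a_i$, define $K_{ij}=n\dot A_{ij}/(a_i+a_j)$. Then

$$\|\dot A\|_{HS}^2=\operatorname{tr}(KD)/3\le N_\Sigma(K)/3\le N_{\Gamma_{\pi_x}}(K)=\|KA\|_{HS}/n\le\|\dot A\|_{HS}.$$

So $\|\dot A\|_{HS}\le1$, and integration over $x$ shows that $\pi_0,\pi_1$ are admissible. Hence $\omega_{n,2}\ge t/3$ for every $t<r_n$. □

*Proof of Theorem 2.1.* For the lower bound suppose that $\tau=\tau(\mathcal U)<\infty$ and $r_n>0$, and put $\delta=\varepsilon_0^2/\tau^2$. With $\pi_0,\pi_1$ as in (6.2), let

$$G_j=\sum_u\sqrt{\delta\pi_j\{u\}}\;g_u\,u,$$

for independent standard normal $g_u$. Its covariance is $\Gamma_j=\delta\Gamma_{\pi_j}$. By the definition of type, $\mathrm E\|G_j\|_{\mathcal U}^2\le\delta\tau^2\le\varepsilon_0$. Because $\Gamma_0\succeq\delta\Sigma/3$ and $\delta\le1$,

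$$|\operatorname{tr}K(\Gamma_1-\Gamma_0)|\le(\delta/3)N_\Sigma(K)\le\sqrt{\delta/3}\,N_{\Gamma_0}(K)\le\varepsilon_0N_{\Gamma_0}(K).$$

Theorem 2.2 gives $R_n\gtrsim\delta t$, and hence $R_n\gtrsim r_n/\tau^2\gtrsim\omega_{n,2}/\tau^2$.

Next take the uniform prior on $\pm u$, where $\|u\|\le n^{-1/2}=2\sigma$. The sign cannot be recovered from $V$ with error probability below $\Phi(-2)$, and the two values of $\chi$ differ by $2|L(u)|$. By Lemma 6.1, $R_n\gtrsim\omega_{n,1}$, whatever the value of $\tau$.

For the upper bound note that $|L(u)|\le\omega_{n,1}\max(\|u\|_{\mathcal U},\sqrt n\|u\|)$ on the span of $\mathcal U$. Extend $L$ by the Hahn–Banach theorem from the diagonal to the product of this span and $L_2(P_0)$. This yields a function $h$, which may be taken centered, with

$$\|h\|\le\sqrt n\,\omega_{n,1},\qquad\sup_{u\in\mathcal U}|L(u)-\langle h,u\rangle|\le\omega_{n,1}.$$

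The average of the $h(X_i)$ estimates $L(u)$ with mean square error at most $\frac52\omega_{n,1}^2$.

By weak compactness the infimum defining $r_n$ is attained. Compressing $K$ to the centered functions does not increase $F$, so we may assume that $K1=0$. The U-statistic with kernel $K$ then has mean $\langle u,Ku\rangle$. As the density is at most $3/2$, its variance is at most

$$\frac4n\cdot\frac32\|Ku\|^2+\frac2{n(n-1)}\cdot\frac94\|K\|_{HS}^2.$$

Its mean square error for $Q(u)$ is thus at most $9F(K,u)\le9r_n^2\le81\,\omega_{n,2}^2$. The sum of $\chi(0)$ and the two statistics is a U-statistic of order two with the asserted risk. □

## 7. Appendix: Type constants of smoothness classes

We use three elementary facts.

- The type 2 constant does not increase under linear images.
- It changes by at most a factor $C$ between sets with $\mathcal U\subset\mathcal U'\subset C\,\mathcal U$.
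- For a polytope $\{|\ell_j|\le1,\ j\le M\}$ it is $\lesssim\sqrt{\log(2M)}$, by the bound for the maximum of $M$ Gaussian variables.

**Proposition 7.1.** *Let $\mathcal A$ consist of the functions bounded by $1/16$ in either of the following classes, or of their centered versions.*

*(i) All $h$ with $|h(z)-h(z')|\le\varrho(z,z')$, for a measurable pseudometric $\varrho$ whose $\varepsilon$-covering numbers are at most $C\varepsilon^{-D}$ for $\varepsilon\le1$.*

*(ii) All $h\circ\varphi$, for a fixed measurable map $\varphi$ into $[0,1]^d$ and $h$ in a ball of $C^\alpha[0,1]^d$ of radius at most $1/16$, where $\alpha>0$.*

*Then $\tau_n(\mathcal A)^2=O(\log n)$.*

*Proof.* In case (i) replace the argument of each function by the nearest point of a $1/(4n)$-net, which has $n^{O(1)}$ points. A function satisfying the defining inequalities on the net extends to the whole space, by McShane's formula and truncation. The new class is therefore a linear image of a polytope with $n^{O(1)}$ constraints.

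In case (ii) round $\varphi$ to a grid with $n^{O(1)}$ points, fine enough to change each function by at most $1/(4n)$. Consider the polytope of arrays $(h_k(x))$, indexed by grid points $x$ and multi-indices $|k|<\alpha$, such that

$$|h_k(x)|\le1,\qquad\Big|h_k(x)-\sum_{|k+l|<\alpha}h_{k+l}(y)\frac{(x-y)^l}{l!}\Big|\le|x-y|^{\alpha-|k|}.$$

By Taylor's theorem the derivatives of a function in the ball lie in a fixed multiple of this polytope. Conversely, by Whitney's extension theorem [18, Chapter VI], every array in the polytope consists of the derivatives of a function whose Hölder norm is bounded in terms of $\alpha$ and $d$. The rounded class is thus equivalent to a linear image of a polytope with $n^{O(1)}$ constraints.

In both cases centering is linear and at most doubles the distance to $\mathcal A$. □
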